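# Tight hardness of approximation for single-shot batch active learning with kernel least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-shot active learner chooses all of its queries before seeing a label. In the realizable setting, the average-case and worst-case losses of a batch for kernel least squares are given by the nuclear and operator norms of one matrix. This matrix is the difference between the covariance operators of the pool and the batch, restricted to the directions that the batch leaves undetermined. We ask how close a polynomial-time learner can come to the best batch of $n$ points from a pool of $N$, and answer this for the linear kernel in the worst case over pools.

For the nuclear norm, derandomized volume sampling is known to come within a factor $n+1$ using $n$ labels, and within $\gamma/(\gamma-1)$ using $\gamma n$ labels. We prove that both guarantees are optimal, including their constants. For every fixed $\varepsilon>0$ and $\gamma>1$, the factors $(1-\varepsilon)(n+1)$ and $\gamma/(\gamma-1)-\varepsilon$ are NP-hard to achieve. For every Schatten $p$-norm with $p>1$, the factor $N^{1-1/p-\varepsilon}$ is NP-hard to achieve even with $\gamma n$ labels, and this exponent is optimal. Hence, unless P = NP, the nuclear norm is the only Schatten norm for which a constant factor more labels buys a constant-factor guarantee. The results for $\gamma n$ labels extend to the Gaussian kernel. The theorems also determine the approximability of column subset selection in the Frobenius norm.

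**Keywords** Active learning · Nuclear discrepancy · Column subset selection · Hardness of approximation · Kernel methods

## 1 Introduction

When annotation is expensive, it is convenient to decide on all queries in advance and hand them to the annotator together. The learner then has only the unlabeled pool to go on. The usual approach is to score how well a batch represents the pool, and to search for a batch with a good score.

Viering et al. (2019) compare three such scores for kernel least squares: the Discrepancy, the maximum mean discrepancy (MMD) and their Nuclear Discrepancy. They show that these are the operator, Frobenius and nuclear norms of a single matrix, and that the norms correspond to different assumptions about the labeling function. In their experiments the nuclear norm, which represents the average case, generally does best. All scores are minimized greedily, and the authors raise the question of optimizing a whole batch at once.

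Behind the search for better scores and optimizers lies a basic question. *How close to the best batch can any efficient learner get?* This is a question about the loss itself. A hardness result for one upper bound on the loss does not answer it, because another bound might be both tighter and easier to minimize.

We therefore study the exact losses. We show that a known guarantee, which uses only the eigenvalues of the kernel matrix, is the best that polynomial time allows unless P = NP. We also find that the average case and the worst case behave very differently once the learner may use extra labels.

### 1.1 Overview and contributions

Section 2 covers related work and Sect. 3 fixes the setting. Section 4 relates the criteria to the loss and recalls what is achievable. Section 5 presents the new results, followed by a discussion in Sect. 6 and conclusions in Sect. 7. Background and complete proofs are in the Appendix.

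Write $D_p$ for the Schatten $p$-norm criterion defined in Sect. 3. Each result compares a learner with the best batch of $n$ points, in the worst case over pools. Items 1–3 concern the linear kernel, with the dimension part of the input.

1. With $n$ labels, approximating any $D_p$ within $(1-\varepsilon)(n+1)$ is NP-hard. For the average-case loss $D_1$ this is optimal.
2. With $\gamma n$ labels, for any constant $\gamma>1$, the threshold for $D_1$ is exactly $\gamma/(\gamma-1)$.
3. With $\gamma n$ labels and $p>1$, the threshold for $D_p$ is $N^{1-1/p}$, up to a factor $N^\varepsilon$.
4. The hardness in items 2 and 3 also holds for the Gaussian kernel. For that kernel, approximating $D_1$ with $n$ labels within $n/5$ is NP-hard.

**Table 1** Approximation factors for the linear kernel. The upper bounds follow from earlier work. The constants $\varepsilon>0$, $\gamma>1$ and $0\le\alpha<1$ are fixed.

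| Criterion | Labels used | Polynomial time | NP-hard (this work) |
|---|---|---|---|
| $D_1$ (average case) | $n$ | $n+1$ | $(1-\varepsilon)(n+1)$ |
| $D_1$ | $n+n^\alpha$ | $1+n^{1-\alpha}$ | $(\frac14-\varepsilon)n^{1-\alpha}$ |
| $D_1$ | $\gamma n$ | $\frac{\gamma}{\gamma-1}$ | $\frac{\gamma}{\gamma-1}-\varepsilon$ |
| $D_p$, $1<p\le\infty$ | $\gamma n$ | $\frac{\gamma}{\gamma-1}N^{1-1/p}$ | $N^{1-1/p-\varepsilon}$ |

## 2 Related work

Chattopadhyay et al. (2012) select batches by minimizing the MMD. Minimizing the MMD over subsets exactly is NP-hard (Joshi et al. 2011; Kirk 2026). Those results concern a bound on the loss and give no separation between the losses of batches.

Minimizing $D_1$ is the noiseless form of transductive experimental design (Yu et al. 2006). It is also the problem of choosing Nyström landmarks to minimize the nuclear norm error (see Fornace and Lindsey 2024), and the problem of column subset selection in the squared Frobenius norm. Deshpande et al. (2006) prove the factor $n+1$ for volume sampling, Deshpande and Rademacher (2010) derandomize it, and Guruswami and Sinop (2012) extend it to larger batches.

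These guarantees compare a batch with the best *subspace* of dimension $n$. Known lower bounds for that comparison (Deshpande et al. 2006; Boutsidis et al. 2014) are pools in which every batch is poor. They leave open that an algorithm could come much closer to the best *batch*.

For that question, the strongest results we know are NP-completeness of the exact problem (Shitov 2021) and the absence of an approximation scheme under the Unique Games Conjecture (Çivril 2014). Ipsen and Saibaba (2025) give a recent overview. These results are compatible with a small constant approximation factor.

Stronger hardness is known for other objectives, such as the volume of the batch (Çivril and Magdon-Ismail 2013) and sparse regression on a separate target vector (Foster et al. 2015). Nikolov et al. (2019) prove constant-factor hardness for A-optimal design. Sparse regression differs from our problem in an essential way: there even a zero-error solution is hard to find, whereas here it is easy.

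Our reductions use several existing ideas. They start from Label Cover, which Arora et al. (1997) used for problems about linear systems. Lemma 1 is the standard list argument going back to Lund and Yannakakis (1994). The simplex in Appendix B.2 is essentially the example of Deshpande et al. (2006), and the noisy copies in Appendix B.6 are essentially the example of Boutsidis et al. (2014). The new step is to add points of very small norm that give access to the best subspace when a given Label Cover instance is satisfiable, and are of almost no use otherwise.

## 3 Setting and notation

The pool is $\hat P=(x_1,\dots,x_N)$, where the points have rational coordinates written in binary. The kernel $K$ has feature map $\psi$ and reproducing kernel Hilbert space $\mathcal H$. Unless stated otherwise, $K$ is the linear kernel. The labeling function $f$ belongs to $\mathcal H$, and the loss of a model $h$ is

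$$L_{\hat P}(h,f)=\frac1N\sum_{i=1}^N\big(h(x_i)-f(x_i)\big)^2 .$$

For a batch $\hat Q\subseteq\hat P$, let $\Sigma_{\hat Q}$ be the average of $\psi(x)\psi(x)^T$ over $\hat Q$, and put $M=\Sigma_{\hat P}-\Sigma_{\hat Q}$. The Schatten norm $\|\cdot\|_p$ is the $\ell_p$ norm of the singular values. Up to a common scale, the Nuclear Discrepancy, the MMD and the Discrepancy are $\|M\|_1$, $\|M\|_2$ and $\|M\|_\infty$ (Viering et al. 2019).

Let $\Pi$ be the orthogonal projection onto the functions in $\mathcal H$ that vanish on $\hat Q$. We define the *residual discrepancies*

$$D_p(\hat Q)=\|\Pi M\Pi\|_p=\|\Pi\Sigma_{\hat P}\Pi\|_p,\qquad D_p^*(m)=\min_{|\hat Q|\le m}D_p(\hat Q).$$

The second equality holds because $\Pi\Sigma_{\hat Q}=0$. Throughout, $p\ge1$ is a fixed rational number or $\infty$.

We say that *approximating $D_p$ within $\rho$ with $m$ labels is NP-hard* if, given a pool, a budget $n$ and a rational $\tau>0$, it is NP-hard to distinguish

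$$D_p^*(n)\le\tau\qquad\text{from}\qquad D_p^*(m)>\rho\,\tau .$$

The value $D_p(\hat Q)$ can be computed to high precision in polynomial time, and all our bounds have slack. So, unless P = NP, such a statement excludes every polynomial-time learner that always returns at most $m$ points with $D_p(\hat Q)\le\rho D_p^*(n)$.

## 4 Analysis of existing criteria

### 4.1 Residual discrepancies are losses

Since $D_p(\hat Q)\le\|M\|_p$, the three existing scores are upper bounds on residual discrepancies. The following standard computation shows that $D_1$ and $D_\infty$ are exact losses.

**Proposition 1** (Average and worst case) *Let $h$ be the minimum-norm interpolant of $f$ on $\hat Q$, and let $r$ be the dimension of the span of $\psi(\hat P)$. If $f$ is uniform on the ball of radius $\Lambda$ in this span, then*

$$\mathbb E\,L_{\hat P}(h,f)=\frac{\Lambda^2}{r+2}\,D_1(\hat Q).$$

*The maximum loss over the ball is $\Lambda^2D_\infty(\hat Q)$. No predictor based on the labels of $\hat Q$ does better in either sense.*

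The interpolant is the limit of kernel regularized least squares as the regularization vanishes. By the last claim, changing the regularization or the predictor cannot get around the results below.

For the linear kernel, $ND_1(\hat Q)$ and $ND_\infty(\hat Q)$ are also the squared Frobenius and spectral errors of column subset selection, for the matrix with columns $x_1,\dots,x_N$.

### 4.2 What polynomial time achieves

**Theorem 1** (Volume sampling (Guruswami and Sinop 2012)) *Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma_{\hat P}$ and let $m\ge n$. A deterministic polynomial-time algorithm finds a batch of at most $m$ points with*

$$D_1(\hat Q)\le\frac{m+1}{m+1-n}\sum_{j>n}\lambda_j .$$

The sum is at most $D_1^*(n)$. Also $D_p\le D_1\le N^{1-1/p}D_p$, so the same batch satisfies

$$D_p(\hat Q)\le\frac{m+1}{m+1-n}\,N^{1-1/p}\,D_p^*(n).\tag{1}$$

This gives all the upper bounds in Table 1.

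## 5 Hardness of batch selection

Each of our pools has three kinds of points.

* *Targets* account for almost all of the loss. Their labels mix a signal with noise, so learning the signal from targets is inefficient.
* *Locks* have a very small norm. The label of a lock is one coordinate of the signal plus a large mask.
* *Keys* also have a very small norm, and their labels reveal masks.

The masks encode a constraint satisfaction problem. If it is satisfiable, a few keys open enough locks to reveal the whole signal. If it is far from satisfiable, every affordable batch opens only a small fraction of them.

### 5.1 The same number of labels

**Theorem 2** (Same budget) *For every $\varepsilon>0$ and every $p\in[1,\infty]$, approximating $D_p$ within $(1-\varepsilon)(n+1)$ with $n$ labels is NP-hard.*

For $p=1$ this matches (1), including the leading constant. It also shows that $\sum_{j>n}\lambda_j$ has essentially the best worst-case accuracy of any efficiently computable estimate of the optimal loss.

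**Proof sketch** The feature space has dimension $n+1$, so every batch leaves a direction undetermined. A satisfying assignment gives a batch for which the error in this direction is spread evenly over the targets. If the instance is far from satisfiable, the error must concentrate on one target, and its squared norm grows by a factor of about $n$.

Taking several orthogonal copies of this pool handles a sublinear number of extra labels.

**Corollary 1** (Few extra labels) *For every $\varepsilon>0$ and rational $\alpha\in[0,1)$, approximating $D_1$ within $(\frac14-\varepsilon)n^{1-\alpha}$ with $n+n^\alpha$ labels is NP-hard.*

### 5.2 A constant factor more labels

**Theorem 3** (Average case) *For every $\gamma>1$ and $\varepsilon>0$, approximating $D_1$ within $\frac{\gamma}{\gamma-1}-\varepsilon$ with $\gamma n$ labels is NP-hard. This holds for pools whose coordinates come from a finite set that depends only on $\gamma$ and $\varepsilon$.*

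For example, with twice the labels an efficient learner can guarantee twice the optimal loss, and no smaller constant factor. No constant multiple of the budget allows it to always match the best batch of $n$ points. The last sentence of the theorem shows that this is not an effect of numerical precision.

### 5.3 The other norms

**Theorem 4** (Worst case and intermediate norms) *For every $p\in(1,\infty]$, $\gamma\ge1$ and $\varepsilon>0$, approximating $D_p$ within $N^{1-1/p-\varepsilon}$ with $\gamma n$ labels is NP-hard.*

For $\gamma>1$ the exponent matches (1). With a constant factor more labels, the residual forms of the Nuclear Discrepancy, the MMD and the Discrepancy thus have thresholds of order $1$, about $\sqrt N$ and about $N$, respectively. The last two are attained by the algorithm designed for the nuclear norm.

### 5.4 The Gaussian kernel

**Corollary 2** (Gaussian kernel) *Let $K(x,x')=\exp(-\|x-x'\|^2/2)$. The hardness statements of Theorems 3 and 4 hold for this kernel, without the restriction to a finite set of coordinates. Moreover, approximating $D_1$ within $n/5$ with $n$ labels is NP-hard.*

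Here all feature vectors have unit norm, so the hardness does not require feature vectors of different lengths.

## 6 Discussion

Viering et al. (2019) favor the nuclear norm because its assumptions describe their experiments better. Theorems 3 and 4 add a computational reason. Among the Schatten norms, only the nuclear norm has a residual discrepancy that can be approximated within a constant using a constant factor more labels, unless P = NP.

The results concern the worst case over pools, and the dimension of our pools grows with their size. They do not predict the performance of greedy selection on a given dataset. They show that a guarantee better than Table 1 requires an assumption on the pool.

The theorems are about residual discrepancies, and we make no new claim about minimizing the upper bounds $\|M\|_p$. They do apply to the loss of every efficient learner built on those bounds.

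Several questions remain. The reductions for Theorem 2 and the two corollaries use numbers with polynomially many bits, and it would be interesting to obtain the factor $(1-\varepsilon)(n+1)$ with bounded coordinates. Corollary 1 leaves a constant-factor gap. We also do not know the thresholds for the Gaussian kernel in a fixed dimension.

## 7 Conclusion

We determined how closely an efficient single-shot learner can approach the best batch for realizable least squares with the linear kernel. For the average-case loss, the guarantees of volume sampling are optimal in their leading constants, both with the same budget and with any constant multiple of it. For the worst-case loss, the best possible factor is almost linear in the pool size, even with a constant factor more labels.

## Appendix

## A Background theory

### A.1 Conditional covariances

Let $f$ be a centered Gaussian process with covariance $K$, and let $C_{\hat Q}$ be the conditional covariance matrix of $(f(x_1),\dots,f(x_N))$ given the labels of $\hat Q$. If $X$ has rows $\psi(x_i)^T$, then $C_{\hat Q}=X\Pi X^T$. Hence

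$$\|C_{\hat Q}\|_p=N D_p(\hat Q).$$

For the linear kernel, specifying a pool is the same as specifying its labels as rational linear forms in independent standard Gaussian variables.

We use three standard facts. Conditioning on more variables decreases $C_{\hat Q}$ in the positive semidefinite order. The error covariance of any linear predictor dominates $C_{\hat Q}$. On positive semidefinite matrices, Schatten norms are monotone and do not increase on passing to a principal submatrix.

Finally, if $W$ is the space of functions in $\mathcal H$ that vanish on $\hat Q$, then

$$ND_\infty(\hat Q)=\max_{0\ne w\in W}\frac{F(w)}{\|w\|^2},\qquad F(w)=\sum_{i=1}^N w(x_i)^2.\tag{2}$$

If $W$ is a line, all the $D_p(\hat Q)$ are equal.

### A.2 Label Cover

An instance consists of a $\Delta$-regular bipartite multigraph with $V$ vertices and $E=\Delta V/2$ edges, and an alphabet $\{1,\dots,R\}$. Each edge $c=(u,v)$ has a set of accepted pairs $(a,b)$. An assignment $\phi$ satisfies $c$ if $(\phi(u),\phi(v))$ is accepted.

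**Theorem 5** (Label Cover (Arora et al. 1998; Raz 1998; Feige 1998)) *For every $\delta>0$ there are constants $R$ and $\Delta$ for which it is NP-hard to distinguish* yes-instances, *where some assignment satisfies every edge, from* no-instances, *where every assignment satisfies at most $\delta E$ edges.*

The usual form has constant degrees $d_1$ and $d_2$ on the two sides. To make it regular, take $d_1$ copies of each vertex on the first side and $d_2$ copies of each vertex on the second, and join all copies of adjacent vertices. Choosing one random copy of each vertex shows that the optimum is unchanged. By taking disjoint copies of an instance, we may also assume that $E$ exceeds any given constant.

A set $\mathcal N$ of vertex–value pairs *covers* the edge $(u,v)$ if it contains $(u,a)$ and $(v,b)$ for some accepted $(a,b)$.

**Lemma 1** (Short lists) *In a no-instance, a set $\mathcal N$ of at most $k_0V$ pairs covers at most $(2k_0/h+h^2\delta)E$ edges, for every $h\ge1$.*

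**Proof** At most $k_0V/h$ vertices have more than $h$ values in $\mathcal N$, and they meet at most $2k_0E/h$ edges. Give each other vertex a random value from its list, or any value if the list is empty. Each remaining covered edge is then satisfied with probability at least $h^{-2}$. So there are at most $h^2\delta E$ of them. □

### A.3 Gaussian matrices

Let $G$ be a $j\times q$ matrix of independent standard Gaussians. We use the following facts.

* If $j\ge q$, the smallest singular value of $G$ is at least $\sqrt j-\sqrt q-t$ with probability at least $1-e^{-t^2/2}$. Also, a $\lambda$-Lipschitz function of $G$ falls more than $t$ below its mean with probability at most $e^{-t^2/(2\lambda^2)}$ (Davidson and Szarek 2001).
* Fix $T>0$. If $q\to\infty$ and $j/q\to x\ge0$, the mean of $\frac1q\operatorname{tr}(T^{-1}I+G^TG/q)^{-1}$ converges to the positive solution $s=s(x)$ of

$$\frac1s=\frac1T+\frac{x}{1+s}\tag{3}$$

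(Marchenko and Pastur 1967). By compactness, the convergence is uniform for bounded $j/q$.

## B Proofs

### B.1 Average and worst case (Proposition 1)

We have $f-h=\Pi f$, so the loss is $f^T\Pi\Sigma_{\hat P}\Pi f$. The uniform distribution on the ball has covariance $\frac{\Lambda^2}{r+2}I$. This gives both formulas.

The reflection $f\mapsto f-2\Pi f$ preserves the ball, the distribution and the labels of $\hat Q$. The midpoint of $f$ and its reflection is $h$. By the parallelogram law, the average of the losses of any prediction against these two functions is at least $L_{\hat P}(h,f)$. This proves optimality in both senses. □

### B.2 The same budget (Theorem 2)

Fix a small $\delta>0$ and take an instance from Theorem 5. Put

$$q=\lceil R^2/\delta\rceil,\qquad d=qE,\qquad n=d+V .$$

Identify the indices $i=1,\dots,d$ with the pairs $(c,j)$, where $c$ is an edge and $1\le j\le q$. Define the integers

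$$H_0=(n+1)!\,q^{n+1},\qquad H=nR(q+1)H_0,\qquad B=12dqH .$$

**The pool.** A hypothesis is a vector $w=(\theta_1,\dots,\theta_d,(z_u)_u,t)\in\mathbb R^{n+1}$, where $u$ ranges over the vertices. Its norm is given by

$$\|w\|^2=t^2+T^{-2}\Big(\sum_{i=1}^d\theta_i^2+\sum_u z_u^2\Big).$$

Write $\theta_0=-\sum_{i=1}^d\theta_i$. The pool consists of the following linear forms in $w$.

* Targets: $\theta_i+t$, for $0\le i\le d$.
* Keys: $\omega(z_u-at)$, for each vertex $u$ and $0\le a\le R$.
* Locks: $\omega\big(B^{-i-1}\theta_i+(z_u-at)+j(z_v-bt)\big)$, for each $i=(c,j)$ with $c=(u,v)$ and each pair $(a,b)$ accepted by $c$.

Here $\omega=1/(NR(q+1))$, and $T$ is the least positive integer with $\delta\omega^2T^2\ge2Jd^2$. We take $J=1$ now and a larger $J$ in Appendix B.3. In the orthonormal coordinates $(\theta/T,z/T,t)$, these forms are rational vectors of polynomial bit length.

Since $\sum_{i=0}^d\theta_i=0$, the targets and the keys with $a=0$ give

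$$F(w)\ge\sum_{i=0}^d\theta_i^2+\omega^2\sum_uz_u^2\ge\omega^2T^2\big(\|w\|^2-t^2\big).\tag{4}$$

**Yes-instances.** Let $\phi$ satisfy every edge. Select the $V$ keys with $a=\phi(u)$ and the $d$ locks with $(a,b)=(\phi(u),\phi(v))$. These $n$ forms vanish exactly on the line through $w^*=(0,\phi,1)$.

At $w^*$, every target equals $1$, and every key or lock has absolute value at most $1/N$. Also $\|w^*\|\ge1$. By (2),

$$ND_p(\hat Q)\le d+2\qquad\text{for all }p.\tag{5}$$

**No-instances.** Let $|\hat Q|\le n$, so that $W\neq\{0\}$. We claim that

$$ND_\infty(\hat Q)\ge\frac{(1-4\delta)^2}{1+\delta}\,d^2 .\tag{6}$$

Suppose first that some nonzero $w\in W$ has $\|w\|^2\ge(1+\delta)t^2$. Then (4) gives

$$F(w)/\|w\|^2\ge\delta\omega^2T^2/2\ge Jd^2,\tag{7}$$

which implies (6). This case includes $\dim W\ge2$, since $W$ then contains a nonzero vector with $t=0$.

Otherwise $W$ is a line, spanned by some $w=(\theta,z,1)$ with $\|w\|^2\le1+\delta$. It suffices to find a target with $|\theta_i+1|\ge(1-4\delta)d$. We may therefore assume that $|\theta_i|\le2d$ for all $i$.

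Let $\mathcal F$ be the set of indices whose target is selected, so $\theta_i=-1$ for $i\in\mathcal F$. Let $\mathcal O$ be the set of indices for which at least one lock is selected.

*Step 1: $|\mathcal O|\le2\delta d$.* Every selected lock gives

$$|(z_u-a)+j(z_v-b)|\le2d/B .$$

Suppose that an edge $c$ has more than $R^2$ indices $(c,j)$ in $\mathcal O$. Then two selected locks of $c$ have different $j$ and the same $(a,b)$. Subtracting their inequalities gives $|z_v-b|\le4d/B<1/2$, and then $|z_u-a|\le6dq/B<1/2$.

Thus the assignment that rounds each $z_u$ to the nearest element of the alphabet satisfies $c$. There are at most $\delta E$ such edges, so $|\mathcal O|\le\delta Eq+R^2E\le2\delta d$.

*Step 2: at most one index lies outside $\mathcal F\cup\mathcal O$.* If $i\ne i'$ both did, the vector with $\theta_i=1$, $\theta_{i'}=-1$ and all other entries zero would belong to $W$. It has $t=0$, a contradiction.

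*Step 3: at most one index outside $\mathcal F$ has $|\theta_i|>1$.* Suppose that $i\neq i'$ are two such indices. Put $y_k=B^{-k-1}\theta_k$ for $0\le k\le d$, and regard $(y,z)$ as a vector in $\mathbb R^{n+1}$. The selected targets, keys and locks give equations of the forms

$$y_k=-B^{-k-1},\qquad z_u=a,\qquad y_k+z_u+jz_v=a+jb .$$

Their coefficient matrix $A$ has at most $n$ rows and integer entries in $[0,q]$.

A nonzero vector in $\ker A$ with $\sum_kB^{k+1}y_k=0$ would give a nonzero element of $W$ with $t=0$. Hence $\dim\ker A\le1$, and $A$ has $n$ linearly independent rows.

Add to these rows the unit vectors of the coordinates $y_i$ and $y_{i'}$. This gives $n+2$ integer vectors in dimension $n+1$. By Cramer's rule they have a nontrivial dependency with integer coefficients of absolute value at most $H_0$. The dependency involves at least one of the two unit vectors.

Evaluate it at $(y,z)$. The rows of keys and locks contribute integers, so

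$$\alpha_{-1}+\sum_{k\in\mathcal F\cup\{i,i'\}}\alpha_k\theta_kB^{-k-1}=0 .$$

The $\alpha_k$ are integers of absolute value at most $H$, and $(\alpha_i,\alpha_{i'})\ne(0,0)$. Every $\theta_k$ in the sum satisfies $1\le|\theta_k|\le2d$.

Let $k\ge-1$ be the smallest index with $\alpha_k\neq0$. Its term has absolute value at least $B^{-k-1}$. All later terms together have absolute value at most

$$\frac{2dH}{B-1}\,B^{-k-1}<B^{-k-1}.$$

This is a contradiction.

*Step 4.* We have $\sum_{i=0}^d(\theta_i+1)=d+1$, and the terms in $\mathcal F$ vanish. By Steps 1 and 2 there are at most $2\delta d+1$ other terms. By Step 3, all but at most one of them are at most $2$. So some term is at least $d+1-4\delta d$. This proves (6).

**The gap.** Take $\tau=(d+2)/N$. We have $V\le2E\le2\delta d$ and $d\ge1/\delta$. For small enough $\delta$, the right side of (6) therefore exceeds $(1-\varepsilon)(n+1)(d+2)$. Since $D_p\ge D_\infty$, the theorem follows from (5) and (6). □

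### B.3 Few extra labels (Corollary 1)

Let $n_0=d+V$ be the budget in Appendix B.2, and put

$$J=\big\lceil(2n_0^\alpha)^{1/(1-\alpha)}\big\rceil .$$

Place $J$ copies of that pool in orthogonal subspaces, using this $J$ in the definition of $T$. Set $n=Jn_0$. Then $n^\alpha\le J/2$, and $n^{1-\alpha}=(2+o(1))n_0$ as $n_0\to\infty$. The trace of $C_{\hat Q}$ is the sum of the traces for the copies.

In a yes-instance, (5) gives a batch of $n$ points with trace at most $J(d+2)$.

In a no-instance, take a batch of at most $n+n^\alpha$ points. If some copy receives fewer than $n_0$ points, its space $W$ has dimension at least two, and it contributes at least $Jd^2$ by (7). Otherwise at least $J/2$ copies receive exactly $n_0$ points, and (6) applies to each of them.

In both cases the trace is at least $J/2$ times the right side of (6). For small $\delta$ and large $n_0$, the ratio to $J(d+2)$ exceeds $(\frac14-\varepsilon)n^{1-\alpha}$. □

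### B.4 Locks that withstand a larger budget

For a $k\times q$ matrix $U$ and a set $S$ of rows with complement $\bar S$, define

$$\Phi(S)=I+U_{\bar S}\,(2I+U_S^TU_S)^{-1}U_{\bar S}^T .$$

**Lemma 2** (Locking) *Fix $\gamma\ge1$, $\eta\in(0,\frac12]$ and an integer $q\ge1/\eta$, and let $\delta$ be small enough in terms of $\gamma$ and $\eta$. From an instance of Theorem 5 and a matrix $U\in\mathbb Q^{k\times q}$, one can build in polynomial time a pool of $N=kE+O(E)$ points and a budget $n$ with $qE\le n\le(1+3\eta)qE$. The pool contains $k$ targets for each edge, indexed by the rows of $U$, and has the following properties.*

*(a) In a yes-instance, some batch of $n$ points has $\|C_{\hat Q}\|_p\le(kE)^{1/p}+E$ for all $p$.*

*(b) In a no-instance, let $|\hat Q|\le\gamma n$, and let $S_c$ be the set of selected targets of the edge $c$. There is a set $\mathcal C$ of at least $(1-\eta)E$ edges such that a principal submatrix of $C_{\hat Q}$ dominates $\bigoplus_{c\in\mathcal C}\Phi(S_c)$.*

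*Apart from the entries of $U$, all coordinates come from a finite set that depends only on $\gamma,\eta,q$ and $\delta$.*

**Proof** Put $k_0=5\gamma/\eta$ and $h=4k_0/\eta$, and take $\delta\le\eta/(2h^2)$. By Lemma 1, in a no-instance any $k_0V$ pairs cover at most $\eta E$ edges. Let

$$\ell=\lceil\eta q\Delta/2\rceil,\qquad n=qE+\ell V .$$

Since $\eta q\ge1$, we have $\ell\le\frac32\eta q\Delta$. Hence $n\le(1+3\eta)qE\le\frac52qE$.

**The pool.** Take independent standard Gaussian vectors $\theta_c\in\mathbb R^q$ and $\xi_c\in\mathbb R^k$ for each edge $c$, and $z_\pi\in\mathbb R^\ell$ for each vertex–value pair $\pi$. The labels are as follows.

* Targets: the $k$ coordinates of $U\theta_c+\xi_c$, for each edge $c$.
* Keys: $\ell$ labels of the form $\omega\langle g,z_\pi\rangle$, for each pair $\pi$.
* Locks: $\omega\big(\kappa\theta_{c,j}+\langle g,z_{(u,a)}\rangle+\langle g',z_{(v,b)}\rangle\big)$, for each edge $c=(u,v)$, each $1\le j\le q$ and each accepted $(a,b)$.

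A pair $\pi$ occurs in at most $\ell+\Delta qR$ of these labels. Give each occurrence its own coefficient vector $(1,\nu,\dots,\nu^{\ell-1})$, using distinct $\nu\in\{1,\dots,\ell+\Delta qR\}$.

Any set of at most $\ell$ such vectors is linearly independent. Let $\sigma>0$ be the minimum, over these sets, of the smallest singular value. Choose a rational $\kappa\in(0,\sigma/R]$.

There are $O(E)$ keys and locks. We can therefore choose a rational constant $\omega>0$ such that their total variance is at most $E$. None of $\ell,\sigma,\kappa,\omega$ depends on the size of the instance.

**Part (a).** Let $\phi$ satisfy every edge. Select the $\ell$ keys of every pair $(u,\phi(u))$, and the $q$ locks of every edge with $(a,b)=(\phi(u),\phi(v))$.

The keys determine the vectors $z_{(u,\phi(u))}$, and the locks then determine every $\theta_c$. So $C_{\hat Q}=I_{kE}\oplus C'$ with $\operatorname{tr}C'\le E$.

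**Part (b).** Call a pair *heavy* if it occurs in more than $\ell$ selected labels, and *light* otherwise. Each label involves at most two pairs, so the number of heavy pairs is at most $2\gamma n/\ell\le k_0V$. Let $\mathcal C$ be the set of edges that the heavy pairs do not cover. Then $|\mathcal C|\ge(1-\eta)E$.

In addition to the batch, condition on $z_\pi$ for all heavy $\pi$ and on $\theta_c$ for all $c\notin\mathcal C$. This can only decrease the covariance. Every key or lock that involves only heavy pairs is now known. The targets of edges outside $\mathcal C$ are now independent of the remaining $\theta$ and $z$.

Consider the other selected keys and locks. After dividing by $\omega$ and subtracting known terms, they form a vector

$$Az+\kappa A'\theta,$$

where $z$ collects the light $z_\pi$ and $\theta=(\theta_c)_{c\in\mathcal C}$.

Each row of $A$ involves a light pair, and each light pair occurs in at most $\ell$ rows. So for every vector $\alpha$,

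$$\|A^T\alpha\|^2\ge\sigma^2\sum_{\pi\text{ light}}\ \sum_{i\text{ involving }\pi}\alpha_i^2\ge\sigma^2\|\alpha\|^2 .$$

The matrix $A'$ has entries $0$ and $1$, with at most one $1$ in each row and at most $R^2$ in each column. Hence $A'^TA'\preceq R^2I$. The precision that these observations contribute to $\theta$ is therefore

$$\kappa^2A'^T(AA^T)^{-1}A'\preceq\kappa^2R^2\sigma^{-2}I\preceq I .$$

The prior contributes precision $I$, and the selected targets contribute $\bigoplus_c U_{S_c}^TU_{S_c}$. Thus the conditional covariance of $\theta$ dominates $\bigoplus_{c\in\mathcal C}(2I+U_{S_c}^TU_{S_c})^{-1}$.

The unselected targets of $c$ equal $U_{\bar S_c}\theta_c$ plus standard Gaussian noise, which is independent of $\theta$ and of everything we conditioned on. This proves (b). □

### B.5 The average case (Theorem 3)

We need targets from which every subset learns the signal slowly.

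**Lemma 3** (No good subset) *For all $\gamma>1$ and $\eta\in(0,\frac12]$, there are integers $k\ge q\ge1/\eta$ and a matrix $U\in\mathbb Q^{k\times q}$ such that every set $S$ of rows satisfies*

$$\operatorname{tr}\Phi(S)\ge(1-\eta)\,k\,\frac{\gamma^2-|S|/q}{(\gamma-1)^2}.$$

**Proof** Only sets with $|S|<\gamma^2q$ need to be considered. Put $\eta'=\eta/4$, and fix $T$ with $1/T\le\eta'(\gamma-1)^2$. Let $k=\beta q$ and $U=\sqrt{2T/q}\,G$, where $G$ is a standard Gaussian matrix and the integer $\beta$ is chosen below. Then

$$\operatorname{tr}\Phi(S)\ge k-|S|+\lambda_{\min}(G_{\bar S}^TG_{\bar S})\,s_S,\qquad s_S=\frac1q\operatorname{tr}\Big(\frac IT+\frac{G_S^TG_S}{q}\Big)^{-1}.$$

There are at most $(e\beta)^{\gamma^2q}$ relevant sets. Apply the singular value bound of Appendix A.3 with $t^2=4\gamma^2q\log(e\beta)$, and take a union bound. For a large enough constant $\beta$, with probability tending to one as $q\to\infty$, both $k-|S|$ and $\lambda_{\min}(G_{\bar S}^TG_{\bar S})$ are at least $(1-\eta')k$ for all these sets.

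The function $y\mapsto(T^{-1}+y^2)^{-1}$ is $T^{3/2}$-Lipschitz. The vector of singular values is $1$-Lipschitz with respect to the Frobenius norm. So $s_S$ is a $(T^{3/2}/q)$-Lipschitz function of $G$. It falls more than $\eta'/2$ below its mean with probability at most $e^{-cq^2}$, where $c>0$ depends only on $\eta'$ and $T$.

There are only $e^{O(q)}$ sets. By Appendix A.3, with probability tending to one,

$$s_S\ge s(|S|/q)-\eta'\quad\text{for all of them.}$$

Write $x=|S|/q$ and $s=s(x)$. Equation (3) says that $x=(1+s)/s-(1+s)/T$. Using $(\gamma-1)^2s+1/s\ge2(\gamma-1)$, we obtain

$$(1+s)\Big((\gamma-1)^2+\frac1T\Big)+x=(\gamma-1)^2(1+s)+1+\frac1s\ge\gamma^2 .$$

Hence, for large $q$, some $G$ satisfies

$$\operatorname{tr}\Phi(S)\ge(1-\eta')^2k(1+s)\ge(1-3\eta')\,k\,\frac{\gamma^2-x}{(\gamma-1)^2}$$

for all relevant $S$. These finitely many inequalities have slack compared with the claim, and are continuous in $U$. We may therefore replace $U$ by a nearby rational matrix. □

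**Proof of Theorem 3** Apply Lemma 2 with the matrix of Lemma 3. This matrix depends only on $\gamma$ and $\eta$, so it is a fixed part of the reduction, and all coordinates come from a finite set.

In a yes-instance, $ND_1^*(n)\le E(k+1)$.

In a no-instance, every batch of at most $\gamma n$ points has $\sum_c|S_c|\le\gamma(1+3\eta)qE$. Therefore

$$ND_1(\hat Q)\ge\sum_{c\in\mathcal C}\operatorname{tr}\Phi(S_c)\ge(1-\eta)\,kE\,\frac{\gamma^2(1-\eta)-\gamma(1+3\eta)}{(\gamma-1)^2}.$$

Since $k\ge1/\eta$, the ratio of these bounds tends to $\gamma/(\gamma-1)$ as $\eta\to0$. □

### B.6 The other norms (Theorem 4)

Apply Lemma 2 with $\eta=\frac12$ and $q=2$. Let $k=E^b$ for a fixed integer $b\ge2$, and let $U$ have a first column of ones and a second column of zeros. Then $N=\Theta(E^{b+1})$ and $\gamma n\le5\gamma E$.

In a yes-instance, $ND_p^*(n)\le2E^{(b+1)/p+1}$.

In a no-instance, choose any $c\in\mathcal C$. We have $\Phi(S_c)=I+\mathbf 1\mathbf 1^T/(2+|S_c|)$, so

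$$ND_p(\hat Q)\ge\frac{k-|S_c|}{2+|S_c|}=\Omega(E^{b-1}).$$

The ratio is $\Omega\big(E^{(b+1)(1-1/p)-3}\big)=\Omega\big(N^{1-1/p-3/(b+1)}\big)$. Choose $b$ with $3/(b+1)<\varepsilon$, and take $E$ large. □

### B.7 The Gaussian kernel (Corollary 2)

Start from one of the pools above, with budget $n$ and threshold $\tau$. In each construction we may take $N\tau\ge1$. Form the pool $\{0,\lambda x_1,\dots,\lambda x_N\}$ with budget $n+1$, where $\lambda>0$ is a small rational number. Write $C^G$ for conditional covariances in this pool under the Gaussian kernel.

Expanding $e^{\lambda^2\langle x,x'\rangle}$ shows that the Gaussian process can be represented as

$$f(\lambda x)=e^{-\lambda^2\|x\|^2/2}\big(f(0)+\lambda\langle w,x\rangle+g(x)\big).$$

Here $f(0)$, the standard Gaussian vector $w$ and the process $g$ are independent. Also $\operatorname{Var}g(x)\le\lambda^4\|x\|^4$ whenever $\lambda\|x\|\le1$.

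*Lower bound.* Take any batch in the new pool, and let $\hat Q$ consist of the corresponding original points. Conditioning also on $f(0)$ and $g$ leaves the linear model with rescaled labels. Hence

$$\|C^G\|_p\ge\lambda^2\,e^{-\lambda^2\max_i\|x_i\|^2}\,\|C_{\hat Q}\|_p .$$

*Upper bound.* Given a batch $\hat Q$ in the original pool, select its image and the origin. These labels reveal $f(0)$ and $\lambda\langle w,x\rangle+g(x)$ for $x\in\hat Q$.

Apply the optimal predictor of the linear model to the latter values, add $f(0)$, and restore the exponential factors. By Cramer's rule, the coefficients of this predictor can be bounded by $2^{\mathrm{poly}}$, where poly is a polynomial in the input length. Before the exponential factors, which are at most one, the error is $\lambda$ times the error of the linear model plus an independent combination of values of $g$. Hence

$$\|C^G\|_p\le\lambda^2\|C_{\hat Q}\|_p+\lambda^4\,2^{\mathrm{poly}} .$$

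A value of $\lambda$ with polynomially many bits therefore preserves each gap up to a factor arbitrarily close to one.

It remains to account for the label of the origin. For Theorems 3 and 4, start from a slightly larger $\gamma'>\gamma$, so that $\gamma'n\ge\gamma(n+1)$ for large $n$. For the last claim, start from Corollary 1 with $\alpha=0$. Its lower bound allows $n+1$ labels, and $(\frac14-\varepsilon)n$ exceeds $(n+1)/5$ by a constant factor when $\varepsilon$ is small and $n$ is large. □
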